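# Large Walrasian Auctions with Correlated Supply

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidders in a Walrasian auction need not act as price-takers, however many of them there are. Cole and Tao showed that random supply restores near optimal efficiency, provided that the supply of each good remains unpredictable after all the other supplies are revealed. This excludes supplies that are driven by a few common causes. We ask which supply distributions suffice.

We consider $m\ge2$ goods, each with at least one copy, and bidders who want at most $k$ items. Valuations and bids are strong gross substitutes, with marginal values in $[0,1]$. Let $1/L$ be the largest probability with which the total supply of some nonempty set of goods takes a particular value.

- **A characterization.** For fixed $m$ and $k\ge2$, the gain from misreporting in any given Walrasian mechanism tends to zero if and only if $L\to\infty$. The same condition is necessary and sufficient for the equilibrium welfare loss per bidder to tend to zero uniformly over all Walrasian mechanisms and all priors, including correlated ones.
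- **Tight rates.** For fixed $k$, the worst case loss per bidder over all Walrasian mechanisms is $\Theta(L^{-1/m})$. For the English mechanism and $m\ge3$ it is $\Theta(L^{-1/(m-1)})$. The constants do not depend on $m$, and both lower bounds occur at pure Nash equilibria with unit-demand bidders.

By contrast, one common shock that raises every supply, and has no atom larger than $1/L_0$, gives a loss of at most $mk(k+1)/L_0$.

## 1 Introduction

What must bidders be unsure about in order to behave competitively? Market size alone is not enough. Suppose that $c$ identical items are sold at the highest losing bid, that $c$ low-value "bullies" bid high, and that $c$ high-value bidders bid zero. This is a Nash equilibrium with poor welfare for every $c$. It relies on the bullies knowing the supply exactly, and Swinkels [16] showed that sufficient uncertainty removes such outcomes.

Cole and Tao [4] extended this to many goods. They assume that no value of one good's supply has probability more than $1/L_{\rm cond}$, *conditioned on the supplies of all the other goods*. For fixed $m$ and $k$, they bound the welfare loss per bidder by $O(\log L_{\rm cond}/L_{\rm cond})$. In effect, each good needs its own source of randomness.

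**Correlated supply.** The conditioning cannot simply be dropped. Suppose that a fixed capacity of $c$ items is split at random between two goods. Each supply is then unpredictable. But if the bidders regard the goods as interchangeable, the bullying equilibrium survives.

On the other hand, suppose that the goods are advertising slots on one page, so that every supply equals the number of page views. Then $L_{\rm cond}=1$ and the bound in [4] is vacuous, yet the bullies have no quantity to match.

We show that what separates these examples is whether the total supply of some *set* of goods is predictable. When values and bids are bounded, these totals are the only statistics that need to be unpredictable.

**The rate of convergence.** One might expect the $2^m-1$ totals to contribute a loss of $O(1/L)$ each. Instead, the number of goods enters the exponent. The worst case loss is of order $L^{-1/m}$, and a constant fraction of the welfare can be lost even when $L$ is exponential in $m$.

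The reason is geometric. The price space has room for about $T^m$ cells of width $1/T$, on each of which the total demand is constant. If the supply equals the demand on a random cell, then prices always have $1/T$ of slack, while every total can take $T^m$ different values. A volume argument shows that this is the worst case.

The rule for choosing among equilibrium prices also matters. Under the English and Dutch rules, a bidder can profit from the slack only in cells near one of her own indifference hyperplanes. This removes one dimension.

**Roadmap.** Section 2 gives the definitions and Section 3 states the results. Section 4 proves the upper bounds and Section 5 the lower bounds. Three proofs are deferred to the appendix.

### 1.1 Related Work

The closest work is that of Cole and Tao [4]. We use their model and their reduction, which bounds the welfare loss by the effect on prices of a deviation to truthful bidding. They control this effect by varying one supply at a time, which is where conditional uncertainty is needed. We integrate over prices instead.

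Our hypothesis on the supply is weaker than theirs, and under their hypothesis their rate is the better one. They also allow unbounded bids, and values that are bounded only in expectation. Our tight bounds assume bounded bids and values; Theorem 3.5 treats the unbounded case.

The use of supply uncertainty originates with Swinkels [16], who studied one good. Feldman et al. [5] use supply uncertainty for greedy auctions and demand uncertainty for simultaneous uniform price auctions. For the latter, they too bound values and bids. Babaioff et al. [2] give constant bounds on the Price of Anarchy (PoA) of Walrasian mechanisms when overbidding is limited.

Roberts and Postlewaite [14] and Azevedo and Budish [1] obtain vanishing incentives to misreport from assumptions on the population. Gretsky, Ostroy and Zame [7] relate manipulability in assignment markets to the non-uniqueness of Walrasian prices, a connection that also underlies our examples. Nguyen [12] studies how deterministic constraints on the supply of sets of objects affect incentives in assignment without money.

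The special role of sets of goods under substitutes is familiar from discrete convex analysis [11] and from the demand types of Baldwin and Klemperer [3]. Lemma 4.2 is a comparative statics fact of this standard kind, and we prove it for completeness. To our knowledge, the characterization and the two exponents are new.

## 2 Preliminaries

### 2.1 Definitions for Walrasian Auctions

There are $N$ bidders and $m\ge2$ goods, with $n_j\ge1$ copies of good $j$. For a vector $x$ and a set $S$, we write $x(S)=\sum_{j\in S}x_j$. The norm $\|\cdot\|$ is the $\ell_\infty$ norm, and $e_j$ is the $j$th unit vector.

Each bidder receives a bundle from $X=\{x\in\mathbb Z_{\ge0}^m: x([m])\le k\}$. It is convenient to add a dummy good $0$, with $x_0=k-x([m])$, price $p_0=0$, and $e_0=0$.

**Definition 2.1.** A *valuation*, or a *bid*, is a monotone function $v:X\to\mathbb R_{\ge0}$ with $v(0)=0$ and the following exchange property. For all $x,y\in X$ and $j\in\{0,\dots,m\}$ with $x_j>y_j$, there is an $l\in\{0,\dots,m\}$ with $x_l<y_l$ such that
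$$v(x)+v(y)\le v(x-e_j+e_l)+v(y+e_j-e_l).$$

This is $M^\natural$-concavity. It is equivalent to the strong gross substitutes property, that is, gross substitutes with each copy treated as a separate item [6, 15]. Examples include the *unit-demand* functions $\max_{j\in[m]:x_j>0}v(e_j)$ and the functions $\min\{2,x(S)\}$.

A bundle is *demanded* at prices $p$ if it maximizes $v(x)-p\cdot x$ over $X$. This makes sense for every $p\in\mathbb R^m$.

**Definition 2.2.** A *Walrasian equilibrium* for bids $b$ and supply $n$ consists of prices $p\ge0$ and a demanded bundle for each bid, such that no good is over-allocated and every good with a positive price is sold out. A *Walrasian mechanism* $\mathcal M$ outputs such an equilibrium for each $(n,b)$. Bidder $i$ obtains utility $u_i(b)=v_i(x_i)-p\cdot x_i$.

Let $W(b)$ denote the maximum declared welfare at the supply in question. We use two known facts.

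**Fact 2.1** ([8, 9], [11, Ch. 11]). *Walrasian equilibria exist, and their allocations maximize the declared welfare. Any equilibrium prices and any equilibrium allocation together form an equilibrium. The set of equilibrium price vectors is compact, and has a least and a greatest element.*

These two elements are the *English* and the *Dutch* prices, respectively.

**Fact 2.2** ([10]). *If all bids are unit-demand, then at the English prices bidder $i$'s declared utility is $W(b)-W(b_{-i})$.*

**Definition 2.3.** A Walrasian mechanism is *regular* if its prices depend only on the supply and on the set of equilibrium price vectors.

The English mechanism, the Dutch mechanism and their fixed convex combinations are regular, however they break ties among allocations.

### 2.2 Largeness and Efficiency

The supply is drawn from a distribution $F$, independently of the valuations and bids.

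**Definition 2.4.** The *subset largeness* $L=L(F)$ is given by
$$\frac1L=\max_{\emptyset\ne S\subseteq[m]}\ \max_c\ \Pr[n(S)=c].$$

Conditioning on all supplies except one in $S$ shows that $L\ge L_{\rm cond}$.

We measure incentives and efficiency by
$$\mathrm{Gain}(\mathcal M,F)=\sup\ \mathbb E_n[u_i(b)-u_i(v_i,b_{-i})],\qquad
\mathrm{Loss}(\mathcal M,F)=\sup\ \frac{\mathrm{SW(OPT)}-\mathrm{SW(NE)}}{N}.$$
The first supremum is over $N$, $i$, $v_i$ and $b$. The second is over $N$, all priors on the valuations, which may be correlated, and all Bayes-Nash equilibria. Here $\mathrm{SW(OPT)}$ and $\mathrm{SW(NE)}$ are the expected optimal and equilibrium welfare.

Writing $\rho=\mathrm{SW(OPT)}/N$ as in [4], a bound on the loss yields the PoA bound $\mathrm{SW(NE)}\ge(1-\mathrm{Loss}/\rho)\,\mathrm{SW(OPT)}$.

## 3 Our Results

The following assumption applies throughout, including in the suprema above, except where we explicitly drop it.

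**Assumption 3.1** [Bounded Values and Bids]. *Adding one item to a bundle increases any valuation or bid by at most $1$.*

Overbidding is allowed within this range. As every good has at least one copy, all equilibrium prices lie in $[0,1]^m$.

### 3.1 The Characterization

**Theorem 3.1.** *Let $F$ have subset largeness $L$.*

1. *For every Walrasian mechanism $\mathcal M$, both $\mathrm{Gain}(\mathcal M,F)$ and $\mathrm{Loss}(\mathcal M,F)$ are at most $48k\left(\frac{k+1}{L}\right)^{1/m}$.*
2. *If $k\ge2$, then $\mathrm{Gain}(\mathcal M,F)\ge1/L$ for every Walrasian mechanism $\mathcal M$.*
3. *$\mathrm{Loss}(\mathcal M,F)\ge1/(144L^2)$ for some Walrasian mechanism $\mathcal M$.*

**Corollary 3.1.** *Fix $m,k\ge2$. For a sequence of supply distributions $F_t$, the following are equivalent:*

- $L(F_t)\to\infty$;
- $\inf_{\mathcal M}\mathrm{Gain}(\mathcal M,F_t)\to0$;
- $\sup_{\mathcal M}\mathrm{Gain}(\mathcal M,F_t)\to0$;
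- $\sup_{\mathcal M}\mathrm{Loss}(\mathcal M,F_t)\to0$.

**Remark.** Like the guarantee in [4], the last condition concerns all Walrasian mechanisms. We do not claim that $L\to\infty$ is necessary for the efficiency of one particular mechanism.

### 3.2 Tight Rates

**Theorem 3.2.** *There is a constant $C_k$, depending only on $k$, such that for every regular mechanism and every $F$ with subset largeness $L$, both Gain and Loss are at most*
$$C_kL^{-1/(m-1)}\quad\text{if }m\ge3,\qquad\qquad C_k\,\frac{1+\log L}{L}\quad\text{if }m=2.$$

**Theorem 3.3.** *Let $m\ge2$, $k\ge1$ and $T\ge2$ be integers.*

1. *There is an $F$ with $L(F)=T^{m-1}$ for which the English mechanism has $\mathrm{Loss}\ge1/(12T)$. If $k\ge2$, every Walrasian mechanism has $\mathrm{Gain}\ge1/(8T)$ for this $F$.*
2. *There is an $F$ with $L(F)\ge T^m$ for which some Walrasian mechanism has $\mathrm{Loss}\ge1/(108T)$.*

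*Both losses occur at pure Nash equilibria, with known unit-demand valuations and $N/12\le\mathrm{SW(OPT)}\le N$.*

Taking $T$ to be the appropriate root of $L$, rounded up to an integer that is at least $2$, gives the following.

**Corollary 3.2.** *The worst cases over distributions with subset largeness at least $L$ are as follows, with constants depending only on $k$.*

| Quantity | Range | Worst case |
|---|---|---|
| Loss of the worst Walrasian mechanism | $m\ge2$ | $\Theta(L^{-1/m})$ |
| Loss of the English mechanism | $m\ge3$ | $\Theta(L^{-1/(m-1)})$ |
| Gain of any regular mechanism | $m\ge3,\ k\ge2$ | $\Theta(L^{-1/(m-1)})$ |

*No Walrasian mechanism improves on the order of the last row.*

### 3.3 Common Shocks and Unbounded Bids

The slow rates do not arise when all supplies move together.

**Theorem 3.4.** *Suppose that $n=f(t,\omega)$, where $t$ ranges over an interval of integers, every coordinate of $f$ is strictly increasing in $t$, and $\Pr[t=s\mid\omega]\le1/L_0$ for all $s$ and $\omega$. Then for every Walrasian mechanism, both Gain and Loss are at most $mk(k+1)/L_0$.*

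Finally, subset largeness yields efficiency without Assumption 3.1 when every good is plentiful. We do not claim that the exponent here is tight.

**Theorem 3.5.** *Drop Assumption 3.1. Suppose that $\mathbb E[\max_jv_i(e_j)]\le\zeta$ for each bidder, and that $n_j\ge\alpha N$ always holds for every $j$, where $\zeta,\alpha>0$. Then at every Bayes-Nash equilibrium of every Walrasian mechanism,*
$$\frac{\mathrm{SW(OPT)}-\mathrm{SW(NE)}}N\le k\zeta\left(26+\frac{24k}\alpha\right)\left(\frac{k+1}L\right)^{1/(2m+1)}.$$

**Remark.** Our upper bounds on welfare loss use only that no bidder gains in expectation by switching to truthful bidding. They therefore also hold for coarse correlated equilibria.

## 4 Upper Bounds

Fix a bidder $i$ and the other bids $b_{-i}$. Call a price vector *attainable at $n$* if it is an equilibrium price vector at supply $n$ for some bid of bidder $i$. The main lemma says that attainable prices are rarely far apart. It does not use Assumption 3.1.

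**Lemma 4.1.** *Let $\delta>0$ and let $\Gamma\subseteq\mathbb R^m$ be measurable. Let $\mathcal E$ be the event that there are $p,q$ attainable at $n$ such that $\|p-q\|\ge\delta$ and $\Gamma$ contains the ball of radius $\delta$ around $p$. Then*
$$\Pr[\mathcal E]\le\frac{k+1}L\left(\frac8\delta\right)^m\mathrm{vol}(\Gamma).$$

We first deduce the theorems and then prove the lemma.

For fixed $v$, $b$ and $n$, let $p$ and $x_i$ be the prices and bidder $i$'s bundle under $b$. Let $p'$ be the prices under $(v_i,b_{-i})$. Define
$$\varphi_i(p)=\max_{x\in X}\,[v_i(x)-p\cdot x],\qquad r_i=\varphi_i(p)-u_i(b)\ge0,\qquad \gamma_i=u_i(v_i,b_{-i})-u_i(b).$$
A truthful bidder obtains $\varphi_i(p')$, and $\varphi_i$ is $k$-Lipschitz. Therefore
$$\gamma_i=r_i+\varphi_i(p')-\varphi_i(p)\ge r_i-k\|p-p'\|.\tag{4.1}$$
The revenue is $p\cdot n$, and every feasible allocation has welfare at most $\sum_i\varphi_i(p)+p\cdot n$. Hence
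$$\mathrm{SW(OPT)}-\mathrm{SW(NE)}\le\sum_i\mathbb E[r_i].\tag{4.2}$$
At an equilibrium, $\mathbb E[\gamma_i]\le0$.

### 4.1 Arbitrary Walrasian Mechanisms

**Proof of Theorem 3.1(1).** Let $\delta_0=24((k+1)/L)^{1/m}$. For $\delta\le1$, Lemma 4.1 with $\Gamma=[-1,2]^m$ gives $\Pr[\|p-p'\|\ge\delta]\le(\delta_0/\delta)^m$. Thus
$$\mathbb E_n\|p-p'\|\le\int_0^\infty\min\{1,(\delta_0/\delta)^m\}\,d\delta=\frac m{m-1}\,\delta_0\le2\delta_0.$$
By (4.1), $\mathbb E_n[-\gamma_i]\le2k\delta_0$, which bounds the gain. At an equilibrium, (4.1) also gives $\mathbb E[r_i]\le2k\delta_0$, and (4.2) bounds the loss. ∎

### 4.2 Regular Mechanisms

**Proof of Theorem 3.2.** Fix $v$ and $b$. Let $P$ and $P'$ be the sets of equilibrium prices at supply $n$ under $b$ and $(v_i,b_{-i})$, respectively. Let
$$D=\max_{q\in P\cup P'}\|q-p\|\le1.$$
For each $w\in\{v_i,b_i\}$ and each unordered pair of distinct bundles $x,y$, consider the affine function
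$$f(q)=w(x)-w(y)-q\cdot(x-y).$$
There are at most $|X|^2$ such functions. They do not depend on $n$, and each is $2k$-Lipschitz. Call $n$ *marginal* if $|f(p)|\le2kD$ for one of them. We claim that
$$\gamma_i\ge\tfrac12r_i-kD\cdot\mathbf 1[n\text{ is marginal}].\tag{4.3}$$

For marginal $n$, this follows from (4.1). Otherwise, no $f$ vanishes within distance $D$ of $p$. So each of $v_i$ and $b_i$ demands a unique bundle, which is the same throughout $P\cup P'$. There are two cases.

- If the two bundles coincide, then $r_i=0$ and $P=P'$. By regularity $p=p'$, so $\gamma_i=0$.
- If they differ, then $r_i=|f(p)|>2kD$ for some $f$, and (4.1) gives $\gamma_i\ge r_i/2$.

This proves (4.3). Let $\beta$ be an upper bound on $\mathbb E_n[D\cdot\mathbf 1[n\text{ is marginal}]]$ that holds for all $v$ and $b$. As in the previous proof, the gain is at most $k\beta$ and the loss is at most $2k\beta$.

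To find $\beta$, let $\delta<1$, and suppose that $n$ is marginal with $\delta<D\le2\delta$. The ball of radius $\delta$ around $p$ then lies in
$$\Gamma=\{g\in[-1,2]^m:\ |f(g)|\le6k\delta\text{ for some }f\}.$$
Each $f$ has a nonzero integer coefficient on some price, so $\mathrm{vol}(\Gamma)\le|X|^2\cdot12k\delta\cdot3^{m-1}$. By Lemma 4.1,
$$\Pr[n\text{ is marginal and }\delta<D\le2\delta]\le\left(\frac{\delta_1}\delta\right)^{m-1},\quad\text{where }\ \delta_1=24\left(\frac{96k(k+1)|X|^2}L\right)^{\frac1{m-1}}.$$
Summing over the scales $\delta=2^s\delta_1$, we may take
$$\beta=\delta_1+\sum_{s\ge0:\ 2^s\delta_1<1}2^{s+1}\delta_1\cdot2^{-s(m-1)}.$$
For $m\ge3$ this is at most $5\delta_1$. For $m=2$ it is at most $(3+2\log_2L)\delta_1$, because $\delta_1\ge1/L$.

Finally, $|X|\le(k+1)^m$ implies that $\delta_1\le2304(k+1)^6L^{-1/(m-1)}$ for every $m\ge2$. ∎

### 4.3 The Influence of One Bidder on Prices

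Say that $d\in\mathbb R^m$ *lifts* a nonempty set $S\subseteq[m]$ if, for each $j\in S$, we have $d_j>0$ and $d_j>d_l$ for all $l\notin S$. A sum of vectors that lift $S$ also lifts $S$. The next lemma is proved in the appendix.

**Lemma 4.2.** *Suppose that $q-p$ lifts $S$. If a bid demands $x$ at prices $p$ and $y$ at prices $q$, then $y(S)\le x(S)$.*

We also use Chebyshev's theorem [13]: on a closed interval of length $\delta$, a monic polynomial of degree $m$ attains absolute value at least $2(\delta/4)^m$. This keeps the constants independent of $m$.

**Proof of Lemma 4.1.** For $g\in\mathbb R^m$, let $Z^g$ be the total demand of the bids $b_{-i}$ at prices $g$, with ties broken lexicographically. Call $g$ *tight for $n$* if
$$n(S)-k\le Z^g(S)\le n(S)\quad\text{for some nonempty }S\subseteq[m].$$
As $Z^g$ does not depend on $n$, each $g$ is tight with probability at most $2^m(k+1)/L$. So the expected volume of the tight points in $\Gamma$ is at most $2^m(k+1)\mathrm{vol}(\Gamma)/L$. It suffices to show that this volume is at least $(\delta/4)^m$ whenever $\mathcal E$ occurs.

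Let $p,q$ witness $\mathcal E$. Let $z^p$ and $z^q$ be the total allocations to the other bidders in the corresponding equilibria. Put $d=\lambda(q-p)$, where $\lambda\in(0,1]$ is chosen so that $\|d\|=\delta$.

Suppose first that $\max_jd_j=\delta$. By Chebyshev's theorem and continuity, there is a $\tau\in(0,\delta)$ with
$$\prod_{j=1}^m|d_j-\tau|\ge(\delta/4)^m.$$
Let $S=\{j:d_j>\tau\}$, which is nonempty. Consider the box of all $g$ such that $g_j-p_j$ lies strictly between $\tau$ and $d_j$ for every $j$. It lies in $\Gamma$ and has volume at least $(\delta/4)^m$.

For $g$ in the box, $g-p$ exceeds $\tau$ on $S$ and is below $\tau$ elsewhere, so it lifts $S$. The vector $p+d-g$ is positive on $S$ and negative elsewhere, so it too lifts $S$. As $d$ lifts $S$, so does
$$q-g=(p+d-g)+(1/\lambda-1)d.$$
Applying Lemma 4.2 twice to each of the other bidders gives
$$z^q(S)\le Z^g(S)\le z^p(S)\le n(S).$$
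For $j\in S$ we have $q_j>p_j\ge0$, so these goods are sold out at $q$. Bidder $i$ takes at most $k$ items, and hence $z^q(S)\ge n(S)-k$. Thus every point of the box is tight.

Otherwise $\min_jd_j=-\delta$. Choose $\tau\in(-\delta,0)$ in the same way, let $S=\{j:d_j<\tau\}$, and define the box as before. Now $p-g$ and $g-q$ lift $S$, and $p$ is positive on $S$. This gives
$$n(S)-k\le z^p(S)\le Z^g(S)\le z^q(S)\le n(S),$$
so again every point of the box is tight. ∎

## 5 Lower Bounds

The following standard comparison with VCG payments handles the bidders who are truthful, or nearly so.

**Lemma 5.1.** *Fix $n$. Suppose that all bids in $b$ are unit-demand and that a Walrasian mechanism uses the English prices at $b$. If $b_i\le v_i\le b_i+\eta$, then no deviation increases bidder $i$'s utility by more than $\eta$.*

**Proof.** By Fact 2.2,
$$u_i(b)\ge W(b)-W(b_{-i})\ge W(v_i,b_{-i})-W(b_{-i})-\eta.$$
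Suppose that a deviation gives her the bundle $y$ at prices $q$. The others receive demanded bundles and pay $q\cdot(n-y)$ in total. So their declared welfare $V$ satisfies $W(b_{-i})\le V+q\cdot y$. Her utility is therefore at most
$$v_i(y)+V-W(b_{-i})\le W(v_i,b_{-i})-W(b_{-i}).\qquad∎$$

### 5.1 Every Set of Goods Matters

Fix $S$ and $c\ge1$ with $\Pr[n(S)=c]=1/L$. An *$S$-bid of $w$* is the unit-demand function with value $w$ for each good in $S$ and value $0$ for the other goods.

**Proof of Theorem 3.1(2).** Let $c-1$ bidders make $S$-bids of $1$. The last bidder has valuation $v(x)=\min\{2,x(S)\}$.

Suppose that she is truthful. If $n(S)\le c$, then every price in $S$ is $1$, since otherwise at least $c+1$ items of $S$ would be demanded. So her utility is $0$ in this case, and it is always at most $2$.

Suppose that she bids $\eta v$ instead, where $0<\eta<1$. The allocation maximizes the declared welfare. So she receives one item of $S$ if $n(S)=c$, and at least two if $n(S)>c$. She never pays more than her bid. Her expected gain is thus at least $1/L-2\eta$, and we let $\eta\to0$. ∎

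**Proof of Theorem 3.1(3).** Let $\eta=1/(12L)$. There are $c$ *main* bidders, who value one item of $S$ at $\frac12+\eta$ and make $S$-bids of $\frac12$. There are also $c$ *rivals*, who truthfully make $S$-bids of a common value $w$, drawn uniformly from $\{0,\frac14,\frac12+\frac\eta2\}$. The mechanism uses the English prices on these three bid profiles and the Dutch prices on all others.

By Lemma 5.1, the rivals cannot gain by deviating, and a main bidder gains at most $\eta$ for each $(n,w)$.

Fix a deviation by a main bidder, and a supply with $n(S)=c$. Without deviating, her utility is at least $\frac12+\eta-w$ for $w\in\{0,\frac14\}$. We show that she loses at least $\frac14$ for one of these two values of $w$.

- If she receives no item of $S$ when $w=\frac14$, this is immediate.
- Otherwise, when $w=\frac14$, at most $c-1$ items of $S$ remain for the others. None goes to a rival, as the other $c-1$ main bidders bid more. So every price in $S$ is at least $\frac14$. The same outcome is also a Walrasian equilibrium when $w=0$. Hence for $w=0$ the Dutch prices on $S$ are at least $\frac14$, and she loses at least $\frac14$.

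Her expected gain is therefore at most $\eta-\frac1L\cdot\frac13\cdot\frac14=0$, so the bids form a Bayes-Nash equilibrium.

With probability $1/(3L)$, we have $n(S)=c$ and $w=\frac12+\frac\eta2$. The rivals then win all $c$ items, and welfare $c\eta/2$ is lost. As $N=2c$, the loss per bidder is at least $\eta/(12L)=1/(144L^2)$. ∎

### 5.2 A Market with Many Price Cells

In the remaining constructions, marginal values and bids lie in $[0,4T]$. We divide them by $4T$ at the end to meet Assumption 3.1.

Let $a_j=T^{j-1}$ for $j\in[m]$, and let $a_0=T^{2m}$. The *background bidders* are the following truthful unit-demand bidders. Values that are not listed are zero.

- For each good $j$ and each $s\in\{0,\dots,T\}$, there are $a_0a_j$ bidders with value $s+\frac12$ for $j$.
- For each pair of goods $j<l$ and each $s\in\{-T,\dots,T-1\}$, there are $a_ja_l$ bidders with value $T+1$ for $l$ and value $T+1+s+\frac12$ for $j$.

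A unit-demand bidder has $m+1$ options: one item of some good, or nothing. Call her *decisive at $g$* if, according to her bid, one option beats every other by at least $\frac12$ at prices $g$.

All background bidders are decisive at every $g\in[T]^m$. Their total demand for good $j$ at $g$ is
$$h^g_j=a_0a_j(T+1-g_j)+\sum_{l\in[m]\setminus\{j\}}a_ja_l(T-g_j+g_l)\ \ge1.$$

**Lemma 5.2.** *For each nonempty $S\subseteq[m]$, the map $g\mapsto h^g(S)$ is injective on $[T]^m$.*

**Proof.** Let $d=g'-g$ and $\bar S=[m]\setminus S$. Then
$$h^g(S)-h^{g'}(S)=(a_0+a(\bar S))\sum_{j\in S}a_jd_j-a(S)\sum_{l\in\bar S}a_ld_l.$$
The second term has absolute value less than $T^m\cdot T^m=a_0$. So if the difference is zero, the integer $\sum_{j\in S}a_jd_j$ is zero, and then so is $\sum_{l\in\bar S}a_ld_l$. Thus $\sum_jT^{j-1}d_j=0$ with every $|d_j|<T$, which forces $d=0$. ∎

**Lemma 5.3.** *Let $g\in[T]^m$. Suppose that the bidders other than $i$ are the background bidders, together with any further unit-demand bidders who are decisive at $g$. Let the supply be their total demand at $g$, plus $z\in\{0,1\}$ copies of good $j$. Let bidder $i$ make any bid $b_i$, and let $p$ and $y$ be the prices and her bundle in a Walrasian equilibrium. Then:*

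1. *$p_l\ge g_l-\frac12$ for every good $l$.*
2. *If $y_j>z$, then $p_j\ge g_j+\frac12$.*
3. *If $z=1$, $y=e_j$ and $p$ is the Dutch price vector, then $p_j\ge\min\{g_j,b_i(e_j)\}$.*

**Proof.** Let $d=p-g$. For a good $l$ with $d_l<\frac12$, let $S_l=\{l'\in[m]:d_{l'}\le d_l\}$. Any bidder other than $i$ who buys from $S_l$ at $g$ also does so at $p$. Indeed, her old choice still has positive utility, and it still beats every good outside $S_l$.

(1) If $d_l<-\frac12$, then the $a_0a_l\ge2$ single-good bidders with value $g_l-\frac12$ for $l$ now buy as well. So $S_l$ is over-allocated.

(2) If $d_j<\frac12$, then at least $n(S_j)-z+y_j>n(S_j)$ items of $S_j$ are allocated, which is impossible.

(3) By (1), all prices are positive, so the other bidders receive exactly $n-e_j$. Their allocation maximizes their declared welfare for this supply. It therefore coincides with their unique demands at $g$.

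For each $l\ne j$, some background bidder chooses $l$ at $g$ and prefers it to $j$ by exactly $\frac12$. She still chooses $l$ at $p$, so $d_l\le d_j+\frac12$.

Now suppose that $p_j<\min\{g_j,b_i(e_j)\}$. Then $d_l<\frac12$ for every $l$. So every buyer, including $i$, holds one item and has positive declared utility. Raising all prices by the same small amount preserves the equilibrium, which contradicts the maximality of $p$. ∎

Suppose in addition that $b_i$ is unit-demand and decisive at $g$, and that it demands $ze_j$ there. Then the equilibrium allocation is unique, and $g-\frac12\mathbf 1$ is an equilibrium price vector. By (1), it is the English price vector.

### 5.3 The Two Exponents

Let $K$ be an even integer that is at least the number of background bidders. In particular, $K\ge2T^m$. In both constructions we add $K$ *bullies* and $K$ *victims*, all unit-demand, so that $N\le3K$.

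**Proof of Theorem 3.3(1).** Draw $g$ uniformly from $[T]^{m-1}\times\{T\}$, and let $n=h^g+Ke_m$. By Lemma 5.2, $L=T^{m-1}$.

*The loss.* The new bidders want only good $m$. Bullies have value $T-\frac12$ and bid $T+\frac12$. Victims have value $T+\frac12$ and bid $T-\frac12$. All bids are decisive at $g$. So in the English mechanism the bullies win at price $T-\frac12$, the victims lose, and both groups have utility zero.

By Lemma 5.3(1), no deviation lets a bully buy good $m$ for less than her value. By Lemma 5.3(2), the same holds for a victim. The background bidders cannot gain, by Lemma 5.1. So the bids form a pure Nash equilibrium.

Giving the bullies' items to the victims adds $K$ to the welfare. After rescaling, the loss per bidder is at least $K/(4TN)\ge1/(12T)$. Also, $\mathrm{SW(OPT)}\ge K/4\ge N/12$.

*The gain.* Let $k\ge2$ and take any Walrasian mechanism. Let the bidders other than $i$ be the background bidders and $K-1$ bullies. Let $v_i(x)=(T+\frac12)\min\{2,x_m\}$.

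If $i$ is truthful and $p_m<T+\frac12$, then she demands two copies of good $m$, contradicting Lemma 5.3(2). So her truthful utility is zero.

Suppose instead that she bids $T$ for one copy. Then $g-\frac14\mathbf 1$ is an equilibrium price vector at which all demands are unique. So she wins a copy in every equilibrium, and she pays at most $T$. She gains at least $\frac12$, which is $1/(8T)$ after rescaling. ∎

**Remark.** Repeat the last argument with $g_m=1$, value $\frac32$ per copy and a bid of $1$, and do not rescale. A bidder with bounded values then gains $\frac12$, however large $L$ is. So the incentive bounds do need a bound on the other bids.

**Proof of Theorem 3.3(2).** Now the new bidders want only good $1$. Bullies have value $3T$ and bid $4T$. Victims have value $4T$ and bid $3T$. The mechanism uses the English prices on this bid profile and the Dutch prices on all others. There are two supply regimes.

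- *Normal*, with probability $\frac{4T}{4T+1}$. Here $n=h^g+2Ke_1$, with $g$ uniform on $[T]^m$.
- *Shortage*, with probability $\frac1{4T+1}$. Here $n=(t,\dots,t)$, with $t$ uniform on $\{K/2,\dots,K-1\}$.

Within each regime, no total $n(S)$ takes any value with probability more than $T^{-m}$. Hence $L\ge T^m$. The background bidders cannot gain, by Lemma 5.1. Consider a deviation $b_i'$ by a bully or a victim.

In the normal regime, before deviating she wins good $1$ at price $g_1-\frac12$. After deviating, there are three cases.

- She does not receive good $1$. Then she loses more than $\frac12$.
- She receives good $1$ and another item. By Lemma 5.3(1) she pays at least $g_1$, so she loses at least $\frac12$.
- She receives exactly $e_1$. Then $g_1-\frac12\le p_1\le b_i'(e_1)$, so she does not gain. By Lemma 5.3(3), she loses at least $\frac12$ unless $b_i'(e_1)\in[g_1-\frac12,g_1)$.

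The exception holds for at most one value of $g_1$. So her expected loss in the normal regime is at least $\frac12(1-\frac1T)\ge\frac14$.

In a shortage, before the deviation good $1$ has price $4T$ and only bullies buy it. Her utility is thus at least $-T$. After the deviation, at least $K$ other bidders still bid her value or more for fewer than $K$ copies, so her utility is at most $0$. She gains at most $T$.

Her expected gain is therefore at most
$$\frac T{4T+1}-\frac14\cdot\frac{4T}{4T+1}=0,$$
and the bids form a pure Nash equilibrium.

In a shortage, moving good $1$ from bullies to victims adds at least $KT/2$ to the welfare. After rescaling, the loss per bidder is at least
$$\frac1{4T+1}\cdot\frac{K}{8N}\ge\frac1{24(4T+1)}\ge\frac1{108T}.$$
Also, $\mathrm{SW(OPT)}\ge K/2\ge N/6$. ∎

## Appendix A: Omitted Proofs

### A.1 Proofs from Section 3

We use the notation of Section 4.

**Proof of Theorem 3.4.** Fix $v$, $b$, $i$ and $\omega$. Suppose that $n'\ge n+(k+1)\mathbf 1$, that $p$ is attainable at $n$, and that $q$ is attainable at $n'$. We claim that $q\le p$. Otherwise $q-p$ lifts $S=\{j:q_j>p_j\}$, and Lemma 4.2 gives
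$$n'(S)-k\le z^q(S)\le z^p(S)\le n(S),$$
a contradiction.

For each $t$, consider the interval between $p_j$ and $p'_j$ at supply $f(t,\omega)$. By the claim, as $t$ ranges over one residue class modulo $k+1$, these subintervals of $[0,1]$ have disjoint interiors. Hence $\sum_t|p_j-p'_j|\le k+1$ for each $j$, and so
$$\mathbb E_n\|p-p'\|\le m(k+1)/L_0.$$
The theorem follows from (4.1) and (4.2). ∎

**Proof of Theorem 3.5.** Let $\epsilon=((k+1)/L)^{1/(2m+1)}$ and $U_i=\max_jv_i(e_j)$. Gross substitutes valuations are submodular [8], so $0\le\varphi_i\le kU_i$ at all nonnegative prices. The loss per bidder is thus at most $k\zeta$. This proves the theorem if $24\epsilon^2>1$, so assume that $24\epsilon^2\le1$.

Let $A(b)=\mathbb E_n\|p\|$. At an equilibrium, expected utilities are nonnegative, so the expected revenue is at most $Nk\zeta$. As $p\cdot n\ge\alpha N\|p\|$, it follows that $\mathbb E[A(b)]\le k\zeta/\alpha$.

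Fix $v$ and $b$, and set $H=(A(b)+\zeta)/\epsilon$ and $\delta=24\epsilon^2H\le H$. By Markov's inequality, $\Pr[\|p\|>H]\le\epsilon$. By Lemma 4.1 with $\Gamma=[-H,2H]^m$,
$$\Pr\big[\|p\|\le H\text{ and }\|p-p'\|\ge\delta\big]\le\frac{k+1}L\left(\frac{24H}\delta\right)^m=\epsilon.$$
Therefore
$$\mathbb E_n[\varphi_i(p)-\varphi_i(p')]\le k\delta+2\epsilon kU_i=24k\epsilon(A(b)+\zeta)+2\epsilon kU_i.$$
Taking expectations over $v$ and $b$ and using the equality in (4.1) gives $\mathbb E[r_i]\le k\zeta\epsilon(26+24k/\alpha)$. The theorem follows from (4.2). ∎

### A.2 Proofs from Section 4

**Proof of Lemma 4.2.** Let $v$ be the bid. We work with all $m+1$ coordinates and allow the dummy good to have any price. Every bundle then has exactly $k$ items, so adding a constant to all $m+1$ prices does not change the demand.

*Claim.* Let $A\subseteq\{0,\dots,m\}$, $t>0$ and $\pi'=\pi+t\mathbf 1_A$. If $x$ is demanded at $\pi$, then some $y$ demanded at $\pi'$ satisfies $y_j\le x_j$ for $j\in A$ and $y_l\ge x_l$ for $l\notin A$.

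To prove the claim, choose $y$ demanded at $\pi'$ so as to minimize $\sum_{j=0}^m|x_j-y_j|$. Suppose that $y_j>x_j$ for some $j\in A$, or that $y_l<x_l$ for some $l\notin A$. In either case, the exchange property supplies the other index of a pair $j,l$ with $y_j>x_j$, $y_l<x_l$ and
$$v(x)+v(y)\le v(x')+v(y'),\qquad\text{where }x'=x+e_j-e_l,\quad y'=y-e_j+e_l.$$
As $j\in A$ or $l\notin A$, we have $\pi'_j-\pi_j\ge\pi'_l-\pi_l$. Consequently,
$$[v(x')-\pi\cdot x']+[v(y')-\pi'\cdot y']\ge[v(x)-\pi\cdot x]+[v(y)-\pi'\cdot y].$$
Since $x$ is optimal at $\pi$, the bundle $y'$ is demanded at $\pi'$. But $y'$ is closer to $x$ than $y$ is, a contradiction. This proves the claim.

In the claim, $y(S)\le x(S)$ whenever $A\supseteq S$. The same holds whenever $A\subseteq S$, because no coordinate outside $S$ decreases and the total is fixed.

Now let $p,q,x,y$ be as in the lemma. Up to an additive constant, $q-p$ is a positive combination of the indicator vectors of its upper level sets in $\{0,\dots,m\}$. These sets form a chain. As $q-p$ lifts $S$, one of them is $S$, with some coefficient $t>0$.

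Apply the claim to each of the other level sets in turn. This yields a bundle $\hat x$ demanded at $q-t\mathbf 1_S$ with $\hat x(S)\le x(S)$. Adding the inequalities that express the optimality of $\hat x$ at $q-t\mathbf 1_S$ and of $y$ at $q$ gives $t\,(y(S)-\hat x(S))\le0$. Hence $y(S)\le x(S)$. ∎
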